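# Randomised hard thresholding and retraining prune every sufficiently wide large-margin DNN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments indicate that hard thresholding followed by retraining can remove most weights of a DNN at no cost in accuracy. Existing explanations assume some redundancy in the weights, the activations or the architecture. We prove that at fixed depth and large width a spectrally normalised margin is enough. Take any fully connected ReLU network with hidden layers of equal width and spectral norm at most one. Hard threshold every hidden layer to an arbitrarily small constant density, sparing a small random set of weights and neurons. If the width is large enough, the surviving weights and the biases can be reset so that, on each input with activations of norm at most one, the output is almost unchanged with high probability. The new values are explicit and use no data. The width we need is a tower of exponentials whose height grows with the depth. Retraining is necessary: there are arbitrarily wide networks of constant margin for which every sufficiently sparse first layer destroys the accuracy if the later layers stay fixed. Finally, if the spared neurons have no outlying activations and the input dimension is at most the squared width, the approximation is uniform on data manifolds of dimension nearly as large as the width.

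## 1 Introduction

The usual way to prune a trained DNN is to delete its small weights and then retrain it [1]. Smart pruning algorithms such as Net-Trim [2], LOBS [3] and FeTa [4] try to avoid the second step by searching for a sparse layer whose output stays close to that of the dense layer. Pitas, Davies and Vandergheynst [4] compared the two approaches. They found that smart pruning helps when retraining is forbidden, and that its advantage disappears when retraining is allowed.

The same authors bounded the generalization error of a thresholded network, using the spectrally normalised margin of [5, 6, 7]. Their bounds apply while the perturbation caused by pruning is smaller than the margin, and they grow exponentially with the dimension of the data manifold. They do not cover retraining. A basic question therefore remains: can every wide network with a large margin be pruned to high sparsity?

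The known positive results use further structure. This may be small stable rank or noise stability [8, 9], decaying spectra [10], small data sensitivities [11], heavy-tailed weights [12] or independent random weights [13]. The closest work is that of El Cheairi, Gamarnik and Mazumder [14]. They prune networks of bounded spectral norm without structural assumptions on the data, by exploiting layers that are much wider than their neighbours and bounding the error of the hidden representations.

For layers of equal width such an error bound can be impossible. An orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$ has no small weight and no small singular value, and its spectral distance from every matrix of density $p$ is at least $\sqrt{1-p}$. One can save weights by inserting much wider linear layers, as in Lupanov's method [15], but this changes the architecture.

We answer the question positively at every fixed depth, within the original architecture. The idea is to stop approximating the hidden representations. Each pruned layer carries its representation together with noise of much larger norm. A few neurons in each layer keep this noise Gaussian and independent of the signal, and the output layer averages it away.

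### 1.1 Contributions

All results concern fully connected ReLU networks with biases, of fixed depth and hidden width $n$, normalised as in Definition 2.1.

- We prove that randomised hard thresholding to any constant density, followed by retraining, changes the output by arbitrarily little once $n$ is large enough (Theorem 2.1). This holds for every such network. Large-margin accuracy is therefore preserved for every distribution on admissible inputs (Corollary 5.1).
- We show that all but a vanishing fraction of the neurons can be removed as well, if outlying activations carry little energy (Theorem 2.2).
- We prove that no smart pruning algorithm can match this while the later layers stay fixed, whatever its objective or running time (Theorem 4.1).
- We make the approximation uniform on manifolds of dimension up to $n/\mathrm{polylog}(n)$, for input dimension at most $n^2$ and up to the outlier energy of the spared neurons (Theorem 5.2).

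These results describe what retraining can achieve. We construct the new weights directly and do not show that gradient descent finds them. The widths required are far beyond practical ones, and the new weights can be large.

### 1.2 Notation and Definitions

We write $\rho(t)=\max(0,t)$, applied elementwise, and $I(\cdot)$ for the indicator function. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The density of a matrix is its fraction of non-zero entries, and $v_D$ is the restriction of a vector $v$ to the coordinates in $D$. We put $\log^{(0)}n=n$ and $\log^{(j+1)}n=\log\log^{(j)}n$. As in [4, 5], a set is a $C_M$-regular $k$-dimensional manifold if for each $0<r\le1$ it can be covered by $(C_M/r)^k$ balls of radius $r$.

## 2 Pruning with retraining

We study classifiers with input $x\in\mathbb R^d$, with $L$ hidden layers of width $n$ and with at most $n$ classes:
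$$h^0=x,\qquad h^l=\rho(W_lh^{l-1}+b_l),\qquad f(x)=Vh^L+b_{L+1}.$$
As in [4], the final linear layer is not pruned.

**Definition 2.1** (Normalised network). The network is *normalised* if $\|W_l\|\le1$ for all $l$ and each row of $V$ has norm at most one. An input $x$ is *admissible* if $\|h^l(x)\|\le1$ for $0\le l\le L$.

By homogeneity, any network on bounded data can be rescaled to this form without changing its decisions. For a normalised network without biases, the whole unit ball is admissible.

**Definition 2.2** (Randomised hard thresholding). Let $0<p\le1$. In each hidden layer choose a uniformly random set $S_l$ of $\lfloor pn\rfloor$ *spared* neurons, and let $S_0=\emptyset$. Position $(i,j)$ of layer $l$ belongs to the *mask* if at least one of the following holds:

1. $|W_l(i,j)|>(pn)^{-1/2}$;
2. an independent coin with success probability $p$ selects it;
3. $i\in S_l$ or $j\in S_{l-1}$.

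A *retraining* is a ReLU network of the same shape whose hidden weights vanish outside the mask. Its biases and its output layer are unrestricted.

Each column of $W_l$ has norm at most one, so at most $pn$ of its entries pass the threshold. The mask therefore has expected density at most $4p$ in every layer. Put
$$p_l=\big(\log^{(L-l)}n\big)^{-1/20},\qquad l=1,\dots,L,$$
so that $p_1\ge\dots\ge p_L$ for large $n$.

**Theorem 2.1.** *For every $L\ge1$ and $\epsilon\in(0,1)$ there is $n_0(L,\epsilon)$ with the following property. Let $f$ be a normalised network of width $n\ge n_0$ and any input dimension. Apply randomised hard thresholding with any $p\ge p_1$. Then there is a random retraining $\tilde f$, constructed without data, such that for every admissible $x$*
$$\mathbb E\min\{1,\|\tilde f(x)-f(x)\|_\infty\}\le\epsilon .$$
*The expectation is over the mask and the retraining. Moreover, layer $l$ of $\tilde f$ has expected density at most $7p_l$.*

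Appendix B contains the proof. Since $p_1\to0$, any constant sparsity level is reached in all hidden layers at once. If all weights are at most $(pn)^{-1/2}$ in magnitude, the mask does not depend on the network at all.

The construction uses the unspared neurons only to carry unusually large activations. For $D\subseteq[n]$ define the *outlier energy*
$$O_l(x,D)=\Big\|\rho\Big(h^l(x)-\frac1{p\sqrt n}\Big)_D\Big\| .$$
On admissible inputs the root mean square activation is at most $n^{-1/2}$. Thus $O_l$ counts only activations that exceed this value by a factor $1/p$.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1 there is a random ReLU network $\tilde f$ with $L$ hidden layers, the $l$-th having at most $p_ln$ neurons, such that for every admissible $x$*
$$\mathbb E\min\{1,\|\tilde f(x)-f(x)\|_\infty\}\le\epsilon+\sum_{l=1}^L O_l(x,[n]).$$

## 3 The retraining algorithm

### 3.1 Splitting the rectifier

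Measure activations in units of $n^{-1/2}$. For a large $T$ write
$$\rho(z)=\rho(z-T)+\phi_T(z),\qquad \phi_T(z)=\min\{\rho(z),T\}.$$
The first term tolerates noise much smaller than $T$, because few coordinates come near $T$. It can be computed from a matrix that keeps the large weights and samples the small ones, as in [16].

The second term does not tolerate noise: applying $\phi_T$ to a very noisy input creates a large bias. It is bounded, however, and this lets us estimate it with very few neurons.

### 3.2 Keeping the noise Gaussian

Bias caused by Gaussian noise can be removed with a deconvolution kernel [17]. The resulting estimate has non-Gaussian noise whose law depends on the unknown signal, so this step alone cannot be repeated in the next layer. The following lemma removes the bias and restores Gaussian noise together. It uses one threshold unit, which is absent most of the time.

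**Lemma 3.1.** *Let $\tau,T\ge1$ and $0<q\le\delta\le1$. There are a number*
$$\sigma'\le q^{-1}T^2\exp(C\tau^2/\delta^2),$$
*where $C$ is an absolute constant, and a random triple $(\theta,c^0,c^1)$ such that:*

1. *$\Pr(c^0\ne c^1)\le q$, and $c^0,c^1$ are sub-Gaussian.*
2. *For every $z\in\mathbb R$ and an independent standard Gaussian $g$, the variable*
$$c^0+(c^1-c^0)\,I(z+\tau g>\theta)$$
*has exactly the law $\nu_z*N(0,\sigma'^2)$. Here $\nu_z$ is a probability measure on $[-\sigma',\sigma']$ with $\int(t-\phi_T(z))^2\,d\nu_z(t)\le3\delta^2$.*

Appendix A contains the proof. Exactness is important. Later layers would amplify an error in the law of the noise by a huge factor. In the lemma all of the error lies in $\nu_z$. It acts as a small perturbation of the signal, which the original network does not amplify.

Converting one noise model into another is a standard step in reductions between statistical problems, through rejection kernels [18] or signed kernels [19]. We also take Gaussian cloning from that literature. Unbiased estimates of activations were used for smooth networks in [20].

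### 3.3 Constructing a layer

**Algorithm 1** (Retraining one layer).

*Input:* $W\in\mathbb R^{n\times m}$ with $\|W\|\le1$, a bias $b$, a noise level $\sigma\ge0$, numbers $0<p\le\delta\le1$, and a set $D\subseteq[n]$.

1. Set $\tau=(1+2\sigma^2)^{1/2}$ and $T=8\tau^2p^{-3}\delta^{-2}$.
2. Apply Lemma 3.1 with $q=p/8$ to obtain $\sigma'$, and draw $n$ independent triples $(\theta_i,c_i^0,c_i^1)$.
3. Set $U_{ij}=W_{ij}$ if $|W_{ij}|>(pn)^{-1/2}$. Otherwise set $U_{ij}=W_{ij}\xi_{ij}/p$, with independent Bernoulli$(p)$ coins $\xi_{ij}$.
4. Draw independent standard Gaussian vectors $g'\in\mathbb R^m$ and $g''\in\mathbb R^n$.
5. Return $\sigma'$ and the map $\Phi(Y)=(A+B)/\sqrt n$, where
$$\begin{aligned}
A_i&=I(i\notin D)\,\rho\big(\sqrt n\,(UY+b)_i+\sigma(Ug')_i-T\big),\\
X&=\sqrt n\,(WY+b)-\sigma Wg'+(\tau^2\mathrm{Id}-2\sigma^2WW^{T})^{1/2}g'',\\
B_i&=c_i^0+(c_i^1-c_i^0)\,I(X_i>\theta_i).
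\end{aligned}$$

All random choices are made once and become weights or biases. We run the algorithm on layers $1,\dots,L$ with independent randomness. We start from $\sigma_0=0$ and pass each returned noise level $\sigma_l$ to the next layer. This defines
$$Y^0=x,\qquad Y^l=\Phi_l(Y^{l-1}).$$

To obtain a ReLU network, replace each step $I(t>0)$ in layer $l$ by the ramp $(\rho(t)-\rho(t-w_l))/w_l$, for a small $w_l>0$. Call the resulting maps and vectors $\tilde\Phi_l$ and $\tilde Y^l$, and put $\tilde f(x)=V\tilde Y^L+b_{L+1}$.

This function fits the mask when $D$ consists of $\lfloor pn\rfloor$ spared neurons. Neuron $i\notin D$ computes $A_i/\sqrt n$. Each index with $c_i^0\neq c_i^1$ is assigned two neurons of $D$, which compute its ramp. All other $B_i$ are constants. Hence $\tilde Y^l$ is an affine function of the activations of layer $l$, and it is absorbed into the next layer. The weight between neurons $j$ and $i$ that lie outside their sets $D$ is $U_{ij}$, and every other weight touches a spared neuron.

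We say that the layer *overflows* if the ramps need more than $\lfloor pn\rfloor$ neurons. In that case we return the zero network. For $pn\ge1$, Chebyshev's inequality bounds the probability of overflow by $8/(pn)$.

## 4 Pruning without retraining

Algorithm 1 changes every layer that follows a pruned layer. In general some change to the later layers is unavoidable.

**Theorem 4.1.** *Let $N_y\ge2$ and $n\ge4N_y$ be powers of two. There are a normalised network with two hidden layers of width $n$ and $N_y$ classes, and $n/2$ admissible labelled inputs in $\mathbb R^{n/2}$, with the following properties.*

1. *On each input, the correct output exceeds all others by at least $N_y^{-5/2}/8$.*
2. *If $W_1$ is replaced by any matrix of density at most $p>0$ and $b_1$ by any vector, with the other layers fixed, then the accuracy is at most $4\sqrt p+2/N_y$.*

Appendix C contains the proof. The margin does not depend on $n$, so by Theorem 2.1 thresholding and retraining keep almost full accuracy on these networks as $n\to\infty$. The advantage of retraining observed in [4] can thus be as large as the gap between nearly perfect and nearly zero accuracy.

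Some addition to the plain thresholding mask is also necessary. Append to this example $n/2$ input coordinates that vanish on the data. Attach them by a scaled Hadamard pattern with weights twice as large as the existing ones, and renormalise. The margin changes by a constant factor. Any threshold that keeps at most half of the positions now keeps only useless ones, and no retraining can help.

## 5 Generalization Error

For a labelled point $(x,y)$ define the score $o(x,y)=f_y(x)-\max_{j\ne y}f_j(x)$. Let $\mathrm{err}_P$ denote the classification error under a distribution $P$.

**Corollary 5.1.** *In the setting of Theorem 2.1, for every distribution $P$ on admissible labelled inputs and every $\gamma\in(0,1]$,*
$$\mathbb E\,\mathrm{err}_P(\tilde f)\le P\big(o(x,y)<\gamma\big)+\frac{2\epsilon}{\gamma}.$$

Indeed, a point of score at least $\gamma$ can be misclassified only if $\|\tilde f(x)-f(x)\|_\infty\ge\gamma/2$, and Markov's inequality applies. The corollary holds for both the training and the test distribution. It needs no sample size and no manifold assumption.

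### 5.1 Remaining depth

The density that Theorem 2.1 attains in a layer depends on the number of hidden layers after it. It is $O(n^{-1/20})$ in the last hidden layer, $O((\log n)^{-1/20})$ in the one before, and $O((\log\log n)^{-1/20})$ in the one before that. The reason is that each later layer exponentiates the noise level. This agrees qualitatively with the finding of [4] that early layers are the hardest to prune. We do not claim that these rates are optimal.

### 5.2 Dimension of the data manifold

The dimension enters only if we ask for accuracy at all points of the manifold simultaneously. Even then it may be almost as large as the width.

**Theorem 5.2.** *Fix $L\ge1$, $C_M\ge1$ and $\epsilon,p\in(0,1)$, and let $n$ be sufficiently large in terms of these. Let $f$ be a normalised network with $d\le n^2$. Let $\mathcal X$ be a $C_M$-regular $k$-dimensional manifold of admissible inputs, where*
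$$k\le n/(\log n)^{4^L+1}.$$
*Form the mask of Definition 2.2 with any prescribed sets $S_l$ of size $\lfloor pn\rfloor$. Then there is a random retraining $\tilde f$, constructed without data, such that with probability at least $1-\epsilon$,*
$$\|\tilde f(x)-f(x)\|_\infty\le\epsilon+\sum_{l=1}^LO_l(x,S_l)$$
*for every $x\in\mathcal X$ at which the right side is at most one.*

Appendix D contains the proof. The sum vanishes if the spared neurons never exceed $1/(p\sqrt n)$ on $\mathcal X$. This can always be arranged by adding a small fraction of idle neurons to each layer. In that case pruning changes no decision of score greater than $2\epsilon$ anywhere on the manifold.

## 6 Conclusion

At fixed depth and sufficiently large equal widths, a spectrally normalised margin alone makes a ReLU network prunable to any constant sparsity. Hard thresholding with a few random spares is a good enough mask. The later layers must be retrained, and no smart choice of the pruned layer can replace this in general. It remains open whether the outlier term in Theorem 2.2 is needed, and whether gradient descent can find such solutions at realistic widths.

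## Appendix

### A. Proof of Lemma 3.1

We first write the desired density as a signed mixture, and then add two distant atoms that make every component positive.

**The kernel.** Fix a smooth, real, even function $\chi$ supported in $[-1/2,1/2]$ with $\int\chi^2=1$. Then $\chi*\chi$ is the characteristic function of an even probability density with finite variance. Rescale this density to obtain a density $\kappa$ of variance $\delta^2$. Its Fourier transform is smooth and supported in $[-C_0/\delta,C_0/\delta]$ for an absolute constant $C_0$.

Define the real Schwartz function $\kappa^*$ by $\widehat{\kappa^*}(\omega)=\hat\kappa(\omega)e^{\tau^2\omega^2/2}$. Then
$$\kappa^**N(0,\tau^2)=\kappa,\qquad \int\kappa^*=1. \tag{1}$$
By Cauchy–Schwarz and Plancherel, $M=\|\kappa^*\|_{L^1}$ is at most a constant times the sum of the $L^2$ norms of $\widehat{\kappa^*}$ and its derivative. Hence $1\le M\le\exp(C_1\tau^2/\delta^2)$. Put
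$$Q=TM,\qquad \sigma'=\frac{1000\,Q^2}{q},\qquad \eta=\frac{\delta^2}{\sigma'^2},\qquad \beta=\frac Q{\sigma'}\le\frac q{1000}.$$
This $\sigma'$ satisfies the stated bound.

**Two densities.** Let $G$ be the density of $N(0,\sigma'^2)$. For $a\in[0,T]$ and $s\in\{-1,1\}$ define
$$\begin{aligned}
K_0(t)&=(1-\eta)G(t)+\tfrac\eta2\big(G(t-\sigma')+G(t+\sigma')\big),\\
K_{a,s}(t)&=K_0(t)-(1-\eta)\,Q\,s\,G'(t-a).
\end{aligned}$$
Both integrate to one. We claim that $0\le K_{a,s}\le2K_0$. Put $v=|t|/\sigma'$. Since $a\le Q$,
$$\frac{Q|G'(t-a)|}{G(t)}\le\beta(v+1)e^{\beta v},\qquad
\frac{K_0(t)}{(1-\eta)G(t)}\ge1+\eta e^{-1/2}\cosh v\ge1+\frac\eta4e^{v}.$$
If $v\le1/(4\beta)$, the first quantity is at most $(1/4+\beta)e^{1/4}<1$. If $v>1/(4\beta)$, it is at most $e^{2\beta v}\le e^{v/2}$, and
$$e^{v/2}\ge\frac{(8\beta)^{-4}}{24}=\frac{\sigma'^4}{98304\,Q^4}\ge\frac{4\sigma'^2}{\delta^2}=\frac4\eta ,$$
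where we used $q\le\delta$. So in this case the first quantity is at most $\frac\eta4e^v$. This proves the claim.

The total variation distance between $K_0$ and $K_{a,s}$ is at most $\frac Q2\int|G'|\le\beta\le q$.

**The triple.** Draw $a$ uniformly from $[0,T]$ and, independently, $u$ with density $|\kappa^*|/M$. Set $\theta=a-u$ and $s=\operatorname{sign}\kappa^*(u)$. Given $(a,u)$, draw $(c^0,c^1)$ from a maximal coupling of $K_0$ and $K_{a,s}$. Property 1 follows from the bounds above.

Let $Z$ have density $\kappa$. The variable in property 2 has density
$$\begin{aligned}
&K_0(t)-(1-\eta)\int_0^T G'(t-a)\int\kappa^*(u)\Pr(z+\tau g+u>a)\,du\,da\\
&\qquad=K_0(t)-(1-\eta)\int_0^TG'(t-a)\Pr(z+Z>a)\,da\\
&\qquad=(1-\eta)\,\mathbb E\,G\big(t-\phi_T(z+Z)\big)+\tfrac\eta2\big(G(t-\sigma')+G(t+\sigma')\big).
\end{aligned}$$
The first equality is (1). The second uses
$$G(t-\phi_T(y))=G(t)-\int_0^TG'(t-a)\,I(y>a)\,da .$$
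Thus $\nu_z$ gives weight $1-\eta$ to the law of $\phi_T(z+Z)$ and weight $\eta/2$ to each of $\pm\sigma'$. Since $\phi_T$ is $1$-Lipschitz,
$$\int(t-\phi_T(z))^2\,d\nu_z(t)\le\delta^2+\eta(\sigma'^2+T^2)\le3\delta^2 .\qquad\square$$

### B. Proof of Theorems 2.1 and 2.2

We analyse the maps $\Phi_l$ first, and then choose the parameters and pass to ramps. Fix an admissible $x$ and the sets $D_l$. In Steps 1 and 2, the symbols $p,\sigma,\tau,T,D$ refer to the run of Algorithm 1 in the current layer.

**Step 1: the noise stays Gaussian.** We show by induction that, on an enlarged probability space,
$$Y^l=\hat h^l+\frac{\sigma_l}{\sqrt n}\,g^l, \tag{2}$$
where $g^l$ is a standard Gaussian vector independent of $\hat h^l$, and the pair $(\hat h^l,g^l)$ is independent of the random choices in later layers. For $l=0$ take $\hat h^0=x$.

Assume (2) for layer $l-1$, and write $\hat h$ and $g$ for $\hat h^{l-1}$ and $g^{l-1}$. Put
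$$z=\sqrt n\,(W\hat h+b),\qquad N'=\sqrt n\,(U-W)\hat h,\qquad N''=\sigma U(g+g').$$
Then
$$\begin{aligned}
A_i&=I(i\notin D)\,\rho(z_i+N_i'+N_i''-T),\\
X&=z+\sigma W(g-g')+(\tau^2\mathrm{Id}-2\sigma^2WW^T)^{1/2}g''.
\end{aligned}$$

The vectors $g+g'$ and $g-g'$ are independent. Condition on $\mathcal F=(\hat h,U,g+g')$, which determines $z$ and $A$. Conditionally, $X$ has law $N(z,\tau^2\mathrm{Id})$ and is independent of the triples. By Lemma 3.1, the $B_i$ are conditionally independent with laws $\nu_{z_i}*N(0,\sigma_l^2)$.

Now draw the first summand of this convolution from its conditional law given $(\mathcal F,B)$, using fresh randomness. This gives $B=\zeta+\sigma_lg^l$. Given $\mathcal F$, the $\zeta_i$ are independent with laws $\nu_{z_i}$, and $g^l$ is a standard Gaussian vector independent of $(\mathcal F,\zeta)$. Hence (2) holds with $\hat h^l=(A+\zeta)/\sqrt n$.

**Step 2: the signal stays accurate.** Let $d_l=\|\hat h^l-h^l(x)\|$. Condition on a value of $\hat h$ with $d_{l-1}\le1$. By admissibility, $\|\hat h\|\le2$ and $\|\rho(z)\|\le2\sqrt n$.

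The coordinates of $N'$ are independent. Each has the form $\sum_j\alpha_j(\xi_{ij}/p-1)$ with $\sum_j\alpha_j^2\le4/p$, because only weights below the threshold are sampled. By Hoeffding's lemma, $N_i'$ is sub-Gaussian with variance proxy $p^{-3}$. Given $U$, the variable $N_i''$ is centred Gaussian with variance at most $2\sigma^2/p^2$, because the rows of $U$ have norm at most $1/p$. Both variables therefore have fourth moment at most $16\tau^4p^{-6}$.

Put $R=\tau^2p^{-3}/\delta$, so that $T=8R/\delta$, and define
$$E_1=\frac{\|\rho(|N'|-R)\|}{\sqrt n},\qquad E_2=\frac{\|\rho(|N''|-R)\|}{\sqrt n},\qquad E_3=\frac{\|\zeta-\phi_T(z)\|}{\sqrt n}.$$
The inequality $\rho(|t|-R)\le t^2/(4R)$ and Lemma 3.1 give
$$\mathbb EE_1^2\le\delta^2,\qquad\mathbb E[E_2^2\mid U]\le\delta^2,\qquad\mathbb EE_3^2\le3\delta^2. \tag{3}$$

Let $N=N'+N''$ and $\Delta_i=\rho(z_i+N_i-T)-\rho(z_i-T)$. Always $|\Delta_i|\le|N_i|$. There are two cases.

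- If $|N_i|\le4R\le T/2$, then $\Delta_i=0$ unless $z_i>T/2$. So $|\Delta_i|\le8R\rho(z_i)/T=\delta\rho(z_i)$.
- If $|N_i|>4R$, then $|\Delta_i|\le2(|N_i|-2R)\le2\rho(|N_i'|-R)+2\rho(|N_i''|-R)$.

Consequently $\|\Delta\|/\sqrt n\le2\delta+2E_1+2E_2$.

Let $\psi$ apply $\phi_T$ to the coordinates in $D$ and $\rho$ to the others. We have shown that
$$\|\hat h^l-\psi(z)/\sqrt n\|\le e_l:=2\delta+2E_1+2E_2+E_3 .$$
The map $\psi$ is $1$-Lipschitz. The true scaled pre-activation $z^\circ=\sqrt n\,(Wh^{l-1}+b)$ satisfies $\|z-z^\circ\|\le\sqrt n\,d_{l-1}$ and
$$\|\psi(z^\circ)/\sqrt n-h^l\|=\|\rho(h^l-T/\sqrt n)_D\| .$$
We always run Algorithm 1 with a parameter no larger than that of the mask. Since $T\ge1/p$, the last expression is then at most $O_l(x,D)$. Thus on the event $d_{l-1}\le1$,
$$d_l\le d_{l-1}+e_l+O_l(x,D_l),\qquad\mathbb E[e_l\mid\hat h^{l-1}]\le8\delta. \tag{4}$$
On the complementary event, $\min(1,d_l)\le\min(1,d_{l-1})$ holds trivially. Summing over the layers gives
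$$\mathbb E\min(1,d_L)\le8L\delta+\sum_lO_l(x,D_l). \tag{5}$$

**Step 3: the size of the noise.** Take $\delta=\epsilon/(10L)$ and run layer $l$ with parameter $p_l$. For large $n$ we have $p_l\le\delta^2$. Lemma 3.1 and the choice of $T$ give
$$\sigma_l\le p_l^{-7}\exp\big(C_2(1+\sigma_{l-1}^2)/\delta^2\big).$$
Put $\Lambda_l=\log^{(L-l)}n$, so that $\Lambda_{l-1}=\log\Lambda_l$. If $\sigma_{l-1}\le(\log\Lambda_l)^{2/5}$, which holds for $l=1$, then for large $n$
$$\sigma_l\le\Lambda_l^{7/20}\exp\big(C_2(1+(\log\Lambda_l)^{4/5})/\delta^2\big)\le\Lambda_l^{2/5}.$$
By induction, $\sigma_L\le n^{2/5}$.

By (2),
$$\|VY^L+b_{L+1}-f(x)\|_\infty\le d_L+\frac{\sigma_L}{\sqrt n}\|Vg^L\|_\infty . \tag{6}$$
The last term has expectation at most $n^{-1/10}\sqrt{2\log(2n)}$, which tends to zero.

**Step 4: the network.** Take $w_l=n^{-2}$. In Step 1, given $\hat h$ and $\theta_i$, the variable $X_i$ has density at most one. Hence, with probability at least $1-L/n$, no $X_i-\theta_i$ lies in $(0,w_l)$ in any layer. On this event $\tilde Y^l=Y^l$ for all $l$. The probability of an overflow is at most $\sum_l8/(p_ln)$, which tends to zero. Together with (5) and (6), this gives, for $n\ge n_0(L,\epsilon)$,
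$$\mathbb E\min\{1,\|\tilde f(x)-f(x)\|_\infty\}\le9L\delta+\sum_lO_l(x,D_l). \tag{7}$$

For Theorem 2.2 take $D_l=[n]$. Then $A=0$, and only the at most $p_ln$ ramp neurons are used.

For Theorem 2.1 let $D_l$ be a uniformly random subset of $S_l$ of size $\lfloor p_ln\rfloor$. Obtain the coins $\xi_{ij}$ by keeping each successful coin of the mask with probability $p_l/p$. Since $(p_ln)^{-1/2}\ge(pn)^{-1/2}$, Section 3.3 shows that $\tilde f$ is supported on the mask.

The set $D_l$ is uniformly distributed and independent of the coins, so $\mathbb E\,O_l(x,D_l)\le\sqrt{p_l}\,\|h^l\|\le\delta$. Averaging (7) gives the bound $10L\delta=\epsilon$.

It remains to count weights. The ramp neurons of layer $l$ occupy at most a fraction $p_l$ of its rows. In the other rows, each non-zero entry $U_{ij}$ produces at most three weights: one from neuron $j$ and two from the ramp for index $j$. The matrix $U$ has expected density at most $2p_l$. The expected density of the layer is therefore at most $7p_l$. $\square$

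### C. Proof of Theorem 4.1

We build a network whose decision depends on an average of bounded functions of the first-layer activations. A sparse column cannot move this average far.

Let $m=n/2$, and let $H$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. The inputs are the basis vectors $e_1,\dots,e_m$, with labels $y_j$ divided equally among the classes. Put
$$t_y=\frac{y-1/2}{N_y},\qquad F_{ij}=H_{ij}\,I(i\le t_{y_j}m).$$
The columns of each class form a matrix of norm at most one, so $\|F\|\le\sqrt{N_y}$. Set
$$W_1=\frac1{\sqrt{2N_y}}\begin{pmatrix}F\\-F\end{pmatrix},\qquad b_1=0,\qquad c=\frac1{\sqrt{2N_ym}} .$$

For each $i\le m$, the second layer has two neurons, with pre-activations $(h^1_i+h^1_{m+i})/2$ and $(h^1_i+h^1_{m+i}-c)/2$. Its weight matrix has norm one. The quantity
$$t(h^1)=\frac1{mc}\sum_{i=1}^m\min\{h_i^1+h^1_{m+i},\,c\}\in[0,1]$$
is a linear function of $h^2$ whose coefficient vector has norm $4\sqrt{N_y}$. Define
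$$f_y=\frac{t_y\,t(h^1)-t_y^2/2}{4\sqrt{N_y}} .$$
The network is normalised and the inputs are admissible. On input $e_j$ we have $t(h^1)=t_{y_j}$. So for $y\ne y_j$,
$$f_{y_j}-f_y=\frac{(t_{y_j}-t_y)^2}{8\sqrt{N_y}}\ge\frac{N_y^{-5/2}}8 .$$
This proves property 1.

Now replace the first layer by $(U,b)$, and let $\pi_j$ be the density of column $j$ of $U$. The vectors $\rho(Ue_j+b)$ and $\rho(b)$ differ in at most $\pi_jn$ coordinates. Hence
$$|t(\rho(Ue_j+b))-t(\rho(b))|\le2\pi_j .$$
At most a fraction $2\sqrt p$ of the columns have $\pi_j>\sqrt p/2$. For all other inputs, $t$ lies in one fixed interval of length $2\sqrt p$.

Class $y$ can maximise the output only if $t\in[(y-1)/N_y,\,y/N_y]$. The fixed interval meets at most $2\sqrt p\,N_y+2$ of these intervals. Since the classes have equal size, the accuracy is at most $4\sqrt p+2/N_y$. $\square$

### D. Proof of Theorem 5.2

We replace the expectations of Appendix B by tail bounds, choose ramps wide enough to make $\tilde f$ Lipschitz, and take a union bound over a net. The scalar and Gaussian concentration inequalities used below are standard; see [21].

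Let $\delta=\epsilon/(20L)$ and $p'=\min(p,\delta)$. Run Algorithm 1 in every layer with parameter $p'$ and a fixed set $D_l\subseteq S_l$ of size $\lfloor p'n\rfloor$, thinning the coins as in Step 4. All $\sigma_l$ are now independent of $n$. Put
$$\lambda=\log n,\qquad w_l=\lambda^{-4^{L-l+1}} .$$
The constants $c,C>0$ below depend only on $L,\epsilon,p,C_M$.

**A good event.** Let $\mathcal G$ be the event that in every layer there is no overflow, $\|U\|\le\lambda$, and $\max_i|c_i^1-c_i^0|\le\lambda$. This event does not depend on $x$. We check that its probability tends to one.

Overflow was bounded in Section 3.3, and the last condition follows from property 1 of Lemma 3.1. For $\|U\|$ we use the matrix Bernstein inequality [22, Theorem 1.6]. It states that if $Z$ is a sum of independent centred $n\times m$ matrices of norm at most $a$, and $\|\mathbb EZZ^T\|$ and $\|\mathbb EZ^TZ\|$ are at most $v$, then
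$$\Pr(\|Z\|\ge t)\le(n+m)\exp\Big(-\frac{t^2/2}{v+at/3}\Big).$$
Apply it to $Z=U-W$ with $a=p'^{-3/2}n^{-1/2}$, $v=1/p'$, $m\le n^2$ and $t=\lambda-1$. The bound tends to zero.

On $\mathcal G$, the map $\tilde\Phi_l$ has Lipschitz constant at most $\lambda+\lambda/w_l\le2\lambda/w_l$.

**One input.** Fix $x\in\mathcal X$. In Step 2 of Appendix B, condition on $\hat h$ with $d_{l-1}\le1$. Both $nE_1^2$ and $nE_3^2$ are sums of $n$ independent variables with bounded sub-exponential norms. By (3) and Bernstein's inequality, $E_1\le2\delta$ and $E_3\le2\delta$ except with probability $Ce^{-cn}$.

Given $U$ with $\|U\|\le\lambda$, the variable $E_2$ has mean at most $\delta$ and is a $(C\lambda/\sqrt n)$-Lipschitz function of a standard Gaussian vector. So $E_2\le2\delta$ except with probability $e^{-cn/\lambda^2}$. When all three bounds hold, $e_l\le12\delta$. Also, the last term of (6) is at most $\delta$ except with probability $2ne^{-cn}$.

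Given $\hat h$, the events $0<X_i-\theta_i<w_l$ are independent and have probability at most $w_l$. By Chernoff's bound, at most $4nw_l$ of them occur, except with probability $e^{-nw_l}$. On $\mathcal G$ we then have $\|\tilde\Phi_l(Y^{l-1})-Y^l\|\le2\lambda\sqrt{w_l}$, and therefore
$$\|\tilde Y^L-Y^L\|\le\sum_{l=1}^L2\lambda\sqrt{w_l}\prod_{l'>l}\frac{2\lambda}{w_{l'}}\le\frac{L2^L}{\lambda}\le\delta .$$
Here the term with $L-l=j$ contains $\lambda$ to the power $j-\frac13-\frac23\,4^j$, which is at most $-1$.

Write $O(x)=\sum_lO_l(x,S_l)$, and suppose that $12L\delta+O(x)\le1$. Then induction with (4) keeps $d_l\le1$ as long as the bounds above hold. It follows that the event on which $\mathcal G$ holds but
$$\|\tilde f(x)-f(x)\|_\infty\le14L\delta+O(x) \tag{8}$$
fails has probability at most $C\exp(-cn/\lambda^{4^L})$.

**All inputs.** Let $\mathcal X'$ be the set of $x\in\mathcal X$ with $\epsilon+O(x)\le1$. On $\mathcal G$, the functions $\tilde f$, $f$ and $O$ are $\lambda^C$-Lipschitz, with outputs measured in $\|\cdot\|_\infty$. Take a $\lambda^{-C-1}$-net of $\mathcal X'$ with centres in $\mathcal X'$. By regularity it can be chosen so that the logarithm of its size is
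$$O(k\log\lambda)=o\big(n/\lambda^{4^L}\big).$$
By a union bound, with probability tending to one, $\mathcal G$ holds and (8) holds at every point of the net. Passing from the net to $\mathcal X'$ adds at most $3/\lambda\le\delta$ to the error. Since $15L\delta\le\epsilon$, the theorem follows. $\square$
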